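# NECESSARY CONDITIONS OF OPTIMALITY IN NEUTRAL TYPE PROBLEMS WITH VANISHING OR NON-MONOTONE DELAYS

Claude

*Autonomous unpublished manuscript*

Let $J=[a,b]\subset J_1=[a_1,b]$, and let $\tau,\eta:J\to J_1$ be Borel functions with $\tau(t)\le t$, $\eta(t)\le t$, under which preimages of null sets are null. Fix open sets $O\subset\mathbb R^n$, $G\subset\mathbb R^r$, a set $U\subset G$, bounded convex sets $M\subset O$, $V\subset G$, and a $C^1$ map $Q=(q^0,\dots,q^l)^T$ on $J^2\times O^2$. Put $\Delta=C^1(J_1,M)$. The class $\Omega_1$ consists of the measurable $u:J\to U$ whose range is relatively compact in $G$, and $\Omega_2$ of all measurable $v:J\to V$.

The $n\times n$ matrix $A(t,v)$ is measurable in $t$ and $C^1$ in $v$. The function $f(t,x_1,x_2,u)$ is measurable in $t$, continuous in the other variables and $C^1$ in $(x_1,x_2)$. For compact $K\subset O$, $W\subset G$, the sum $|f|+|f_{x_1}|+|f_{x_2}|$ has an integrable majorant $m_{K,W}(t)$ on $J\times K^2\times W$.

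For $\mu=(t_0,t_1,x_0,\varphi,u,v)\in J^2\times O\times\Delta\times\Omega_1\times\Omega_2$, $t_0<t_1$, consider
$$\dot x(t)=A(t,v(t))\dot x(\eta(t))+f(t,x(t),x(\tau(t)),u(t)),\quad t\in[t_0,t_1],\tag{1}$$
$$x(t)=\varphi(t),\ t<t_0,\qquad x(t_0)=x_0.\tag{2}$$

Gorgodze [1] obtained necessary conditions of optimality for this system when $\tau,\eta$ increase, $\eta\in C^1$ and $\eta(t)<t$. We allow *contact points*, where $\eta(p)=p$. The method of steps then breaks down, and (1), (2) may have no solution or many. Theorem 1 extends the theorems of [1] to this situation under a spectral bound at the contact points. Theorem 2 shows that the bound is sharp and, for proportional delays and a constant matrix of spectral radius less than one, gives a different condition on the initial moment beyond it. Theorems 3 and 4 also drop monotonicity and continuity of the delays.

**Definition 1.** A *process* is a pair $(\mu,x)$ in which $x$ takes values in $O$, satisfies (2), is absolutely continuous on $[t_0,t_1]$ and satisfies (1) a.e. It is *admissible* if $q^i(t_0,t_1,x_0,x(t_1))=0$ for $i=1,\dots,l$.

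**Definition 2.** An admissible process $(\tilde\mu,\tilde x)$ on $I=[\tilde t_0,\tilde t_1]$ is *locally optimal* if, for some $\delta>0$ and compact $X\subset O$, it minimizes $q^0(t_0,t_1,x_0,x(t_1))$ among the admissible processes with
$$|t_0-\tilde t_0|+|t_1-\tilde t_1|+|x_0-\tilde x_0|+\|\varphi-\tilde\varphi\|_{C^1}+\sup|v-\tilde v|+\|f-\tilde f\|_X+\max_{I\cap[t_0,t_1]}|x-\tilde x|\le\delta .$$
Here $\tilde f(t,x_1,x_2)=f(t,x_1,x_2,\tilde u(t))$ and $\|f-\tilde f\|_X=\int_J\|f(t,\cdot,\cdot,u(t))-\tilde f(t,\cdot,\cdot)\|_{C^1(X^2)}dt$. If only processes with $t_0=\tilde t_0$, $t_1=\tilde t_1$ compete, we speak of optimality *for fixed moments*.

Throughout, $\tilde A(t)=A(t,\tilde v(t))$ is assumed bounded. The derivatives $\tilde f_{x_i}$, $\tilde A_v$, $\tilde Q_{t_i}$, $\tilde Q_{x_i}$ are taken along $(\tilde\mu,\tilde x)$. The spectral radius is denoted by $\rho$, and $f\langle x,u\rangle(t)=f(t,x(t),x(\tau(t)),u(t))$.

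For $h\in L_1(I)$, the function $\eta_*h\in L_1(J_1)$ is defined by $\int(\eta_*h)y=\int_Ih\,(y\circ\eta)$ for all bounded $y$, and $\tau_*h$ is defined likewise. If $\eta$ is continuous and increasing with inverse $\sigma$, then $\eta_*h=(h\circ\sigma)\dot\sigma$.

**Definition 3.** A *multiplier* consists of a row $\pi=(\pi_0,\dots,\pi_l)$ with $\pi_0\le0$, an absolutely continuous row function $\chi$ on $I$, and a row function $\psi$ with $\psi,\ \psi m_{K,W}\in L_1(I)$, such that
$$\dot\chi=-\psi\tilde f_{x_1}-\tau_*(\psi\tilde f_{x_2}),\qquad\psi=\chi+\eta_*(\psi\tilde A)\quad\text{a.e. on }I,\tag{3}$$
$$\int_{I\cap\{\tau<\tilde t_0\}}\psi\tilde f_{x_2}\,(\varphi-\tilde\varphi)\circ\tau+\int_{I\cap\{\eta<\tilde t_0\}}\psi\tilde A\,(\dot\varphi-\dot{\tilde\varphi})\circ\eta\le0\quad\forall\varphi\in\Delta,\tag{4}$$
$$\int_I\psi\,(f\langle\tilde x,u\rangle-f\langle\tilde x,\tilde u\rangle)\le0\quad\forall u\in\Omega_1,\tag{5}$$
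$$\psi(t)\,[\tilde A_v(t)(v-\tilde v(t))]\,\dot{\tilde x}(\eta(t))\le0\quad\forall v\in V,\ \text{a.e. on }I,\tag{6}$$
$$\chi(\tilde t_0)=-\pi\tilde Q_{x_0},\qquad\chi(\tilde t_1)=\pi\tilde Q_{x_1}.\tag{7}$$

We set $\chi=\psi=0$ for $t>\tilde t_1$ and $\chi=\chi(\tilde t_0)$ for $t<\tilde t_0$. With $\hat x(t)=\tilde x(\max\{t,\tilde t_0\})$, put
$$H_0=\tilde A\,\dot{\tilde\varphi}\circ\eta+\tilde f(t,\hat x,\tilde\varphi\circ\tau),\quad H_1=-\tilde A\,\dot{\tilde\varphi}\circ\eta,\quad H_2=\tilde f(t,\hat x,\hat x\circ\tau)-\tilde f(t,\hat x,\tilde\varphi\circ\tau).$$

**Theorem 1.** *Let $(\tilde\mu,\tilde x)$ be locally optimal. For each of $\tilde t_0,\tilde t_1$ choose independently a side $\pm$ on which $J$ continues. Assume the following.*

*(a) $\tau$ is absolutely continuous with $\dot\tau>0$ a.e., $\eta$ is continuous and piecewise $C^1$ with positive one-sided derivatives, and $\tilde A$ has one-sided limits everywhere. Continue $\tau,\eta$ with slope 1 beyond $b$, and put $\gamma=\tau^{-1}$, $\sigma=\eta^{-1}$, $\gamma_0=\gamma(\tilde t_0)$, $\sigma_0=\sigma(\tilde t_0)$.*

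*(b) At every contact point $p\in I$,*
$$\rho(\tilde A(p^-))<\dot\eta(p^-),\qquad\rho(\tilde A(p^+))<\dot\eta(p^+).\tag{8}$$
*On the outer side of an endpoint of $I$ this is required only if that side was chosen.*

*(c) The iterates $\sigma^k(\tilde t_0)$, $\sigma^k(\gamma_0)$, $k\ge0$, differ from $\tilde t_1$.*

*(d) The limit $Y^\pm=H_0(\tilde t_0^\pm)$ exists. If $\gamma_0<\tilde t_1$, so do $f_1^\pm=H_2(\gamma_0^\pm)$ and the one-sided derivative $\dot\gamma^\pm$ at $\tilde t_0$. The function $\tilde x$ has a one-sided derivative $y^\pm$ at $\tilde t_1$; for the side $+$ this refers to its continuation as a solution, which exists by (a), (b). All these limits are finite.*

*Then there is a multiplier with $\pi\ne0$ and bounded $\psi$ such that*
$$\pm(\pi\tilde Q_{t_0}-\Theta^\pm)\le0,\qquad\pm(\pi\tilde Q_{t_1}+\chi(\tilde t_1)y^\pm)\le0,\tag{9}$$
*where*
$$\Theta^\pm=\chi(\tilde t_0)Y^\pm+\psi(\sigma_0^\pm)\tilde A(\sigma_0^\pm)[Y^\pm-\dot{\tilde\varphi}(\tilde t_0)]\dot\sigma(\tilde t_0^\pm)+\psi(\gamma_0^\pm)f_1^\pm\dot\gamma^\pm .$$
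*Terms with $\sigma_0>\tilde t_1$ or $\gamma_0>\tilde t_1$ are omitted. The value $\psi(\tilde t_0^-)$, if it occurs, is determined by $\psi(\tilde t_0^-)=\chi(\tilde t_0)+\psi(\sigma_0^-)\tilde A(\sigma_0^-)\dot\sigma(\tilde t_0^-)$.*

*The first relation in (9) can be taken to be an equality if the hypotheses hold on both sides of $\tilde t_0$, $Y^+=Y^-$, $f_1^+\dot\gamma^+=f_1^-\dot\gamma^-$, and $\tilde A,\dot\eta$ are continuous at those iterates in (c) with $k\ge1$ that lie in $I$. The second can be taken to be an equality, with the same multiplier, if the hypotheses hold on both sides of $\tilde t_1$ and $y^+=y^-$.*

If $\eta(t)<t$, condition (b) is empty, and we recover Theorems 1–3 of [1]. The contact set may be infinite or have positive measure. For $\eta\in C^1$, condition (8) at an interior point of $J$ reads $\rho(\tilde A(p^\pm))<1$.

**Theorem 2.** *Let $a=\tilde t_0=0$, $\tau(t)=\eta(t)=\beta t$ with $0<\beta<1$, and let $\tilde A(t)\equiv A$ be constant.*

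*(i) For every number $A\ge\beta$ there is a scalar problem satisfying all hypotheses of Theorem 1 except (8), in which the first inequality (9) fails for every multiplier with $\pi\neq0$.*

*(ii) Let $\beta<\rho(A)<1$, let the majorants $m_{K,W}$ be bounded, and let $\tilde x$ be Lipschitz on $I$ and locally optimal among Lipschitz processes. Let $\tilde f$ be continuous at $(0,\tilde x_0,\tilde x_0)$ and $(0,\tilde x_0,\tilde\varphi(0))$, and put*
$$Z=A\dot{\tilde\varphi}(0)+\tilde f(0,\tilde x_0,\tilde\varphi(0))-(\mathrm{Id}-A)^{-1}\tilde f(0,\tilde x_0,\tilde x_0).$$
*Then for every $\theta>0$ and every limit point $P$ of $A^i/\|A^i\|$ there is a multiplier with $\pi\ne0$ and*
$$\sum_{k\in\mathbb Z}\Big(\int_{\theta\beta^{-k}}^{\theta\beta^{-k-1}}\chi(t)\,dt\Big)A^kPZ\le0.\tag{10}$$
*Negative powers of $A$ are taken on the range of $A^n$, where $A$ is invertible.*

Condition (10) does not contain $\tilde Q_{t_0}$, and it involves $\chi$ on all of $I$. The reason is that a shift $s$ of the initial moment can now move the trajectory by much more than $s$.

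**Theorem 3.** *Let $\tau,\eta$ satisfy only the standing assumptions. Suppose that the equation*
$$y(t)-\tilde A(t)y(\eta(t))=g(t),\ t\in I,\qquad y(t)=0,\ t<\tilde t_0,\tag{11}$$
*has at least one solution $y\in L_1(I)$ for each $g\in L_1(I)$. If $(\tilde\mu,\tilde x)$ is locally optimal for fixed moments, then it has a multiplier with $(\pi,\chi)\ne0$ and bounded $\psi$.*

*Conversely, suppose that (11) has no integrable solution for some $g\in L_1(I)$. Then there is a problem in $\mathbb R^{n+1}$, with the same delays and the matrix $\operatorname{diag}(\tilde A,0)$, in which a process optimal for fixed moments has no multiplier with $(\pi,\chi)\neq0$.*

*For $I=[0,1]$, $\eta(t)=\beta t$, $0<\beta<1$, and constant $\tilde A$, the solvability condition holds exactly when $\tilde A$ has no eigenvalue of modulus $\beta$.*

Thus, for fixed moments, neither uniqueness of solutions nor smallness of $\tilde A$ is needed. In this generality we assert $(\pi,\chi)\neq0$ rather than $\pi\ne0$.

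For an interval $I^*=[a^*,b^*]$ with $I\subset I^*\subset J$, put $\tilde A_0=\mathrm{Id}$, $\tilde A_k=\tilde A\,(\tilde A\circ\eta)\cdots(\tilde A\circ\eta^{k-1})$, and
$$Rg(t)=\sum_k\tilde A_k(t)g(\eta^k(t)),\qquad\hat Rm(t)=\sum_k\|\tilde A_k(t)\|\,m(\eta^k(t)),\tag{12}$$
where the sums run over the $k\ge0$ with $\eta^k(t)\ge a^*$. Further, put
$$h_s=1_{\{t\ge\tilde t_0+s\}}H_0+1_{\{\eta\ge\tilde t_0+s\}}H_1+1_{\{\tau\ge\tilde t_0+s\}}H_2,\qquad d_s=R(h_s-h_0).$$

**Theorem 4.** *Let $\tau,\eta$ satisfy only the standing assumptions, let $b^*=\tilde t_1$, and let $\hat R(1+m_{K,W})\in L_1(I^*)$ for all $K,W$. Let $(\tilde\mu,\tilde x)$ be locally optimal. Suppose that $\tilde x$ is Lipschitz on $I$, or that almost every orbit $\eta^k(t)$ leaves $I$. Then for every sequence $s_i\to0$ with $s_i\ne0$, $\tilde t_0+s_i\in I^*$, there is a multiplier with $\pi\ne0$ and*
$$\liminf_{i\to\infty}\frac{\pi\tilde Q_{t_0}s_i+\int_{I^*}\chi d_{s_i}}{|s_i|+\|d_{s_i}\|_{L_1}}\le0 .$$

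The summability and orbit conditions hold, for example, if the majorants are bounded and $\inf(t-\eta(t))>0$.

These results continue [1] and its later extensions to variable structure systems [2] and to the optimization of initial data [3]. A maximum principle for neutral systems is also given in [4]. To my knowledge, all these works take the neutral argument increasing and strictly less than $t$. General or incommensurable delays in the state and control are treated in [5], [6].

Several ideas below are borrowed. Inverting the difference part of a neutral equation is a basic device of [7]. Spectral conditions at fixed points of the shift are classical for functional equations such as (11), see [8]. Terms periodic in $\ln t$ are known for equations with proportional delay [9]. Rapid switching followed by separation is Gamkrelidze's scheme [10], and Schauder's theorem is used to prove the maximum principle in [11].

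All four theorems follow from one lemma, whose setting we now describe. Suppose that $\tilde x$ solves (1) up to $b^*$. For $y$ on $I^*$, extended by zero to the left, put $Ty=y-\tilde A\,y\circ\eta$ and $\mathcal Iy(t)=\int_{a^*}^ty$.

Let $\mathcal X\subset L_1(I^*)$ be a linear space that contains $1$ and all $m_{K,W}$, and contains every measurable function dominated in modulus by one of its elements. We use the same letter for vector functions with components in $\mathcal X$. A linear map $R:\mathcal X\to L_1(I^*)$ is *resolving* if:

- (R1) $TRg=g$;
- (R2) for each $0\le m\in\mathcal X$ there is $\hat m\in L_1$ such that $|g|\le m$ implies $|Rg|\le\hat m$;
- (R3) if $|g_j|\le m\in\mathcal X$ and $g_j\to0$ in measure, then $\|Rg_j\|_{L_1}\to0$.

By (R2), (R3) and the Radon–Nikodym theorem, each bounded row function $\xi$ determines a function $R^*\xi$ with $(R^*\xi)g\in L_1$ and $\int\xi Rg=\int(R^*\xi)g$ for all $g\in\mathcal X$. Note also that composition with $\tau$ or $\eta$ preserves convergence a.e. and in measure.

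We distinguish two cases.

*Case F.* The moments are fixed, $I^*=I$, and $R$ is any resolving map. We put $\Lambda_0=\Lambda_1=\{0\}$, $\varepsilon_i=1/i$, and take $d_0,\vartheta_i,\iota,\nu,y_*$ below to be zero.

*Case S.* The map $R$ is the series (12), $\hat R|g|\in L_1$ for all $g\in\mathcal X$, and $\dot{\tilde x}=Rh_0$ on $[\tilde t_0,b^*]$. This $R$ is resolving by dominated convergence. We are given a nonempty closed convex set $\Lambda_0\subset\mathbb R$, a closed convex cone $\Lambda_1\subset\mathbb R$, numbers $0<\varepsilon_i\to0$ and $\vartheta_i$ with $\vartheta_i/\varepsilon_i\to\iota\in\mathbb R$, and a vector measure $\nu$ on $I^*$. Put $D(t)=\nu([a^*,t])$.

In Case S we assume that $\tilde x(\tilde t_1+c)=\tilde x(\tilde t_1)+cy_*+o(c)$ for $c\in\Lambda_1$. We also assume that, whenever $c_{0i}\to c_0$ in $\Lambda_0$ and $c_{1i}$ is bounded in $\Lambda_1$, the points $\tilde t_0+c_{0i}\vartheta_i$ and $\tilde t_1+c_{1i}\varepsilon_i$ eventually lie in $I^*$, and
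$$\varepsilon_i^{-1}d_{c_{0i}\vartheta_i}\,dt\to c_0\nu\ \text{ weakly}^*,\qquad\varepsilon_i^{-1}\mathcal Id_{c_{0i}\vartheta_i}(\tilde t_1+c_{1i}\varepsilon_i)\to c_0D(\tilde t_1).\tag{13}$$
Weak* convergence and Helly's theorem imply that $\varepsilon_i^{-1}\mathcal Id_{c_{0i}\vartheta_i}\to c_0D$ boundedly in measure.

**Lemma.** *In either case a locally optimal process has a multiplier with $(\pi,\chi)\ne0$, $\psi=R^*\chi$, and*
$$c_0\Big(\iota\pi\tilde Q_{t_0}+\int\chi\,d\nu\Big)\le0,\qquad c_1\big(\pi\tilde Q_{t_1}+\chi(\tilde t_1)y_*\big)\le0\qquad(c_0\in\Lambda_0,\ c_1\in\Lambda_1).\tag{14}$$
*In Case S, $\pi\ne0$. If moreover $\mathcal X=L_\infty$ and $\hat R1$ is bounded, optimality among Lipschitz processes suffices.*

**Proof.** *Step 1: the linear model.* Let $e_t$ be the indicator of $[t,b^*]$, $e=e_{\tilde t_0}$, and $\mathcal C=C(I^*,\mathbb R^n)$. Put
$$\mathcal B\zeta=e\,[\tilde f_{x_1}\zeta+\tilde f_{x_2}(e\zeta)\circ\tau],\qquad\mathcal G=\mathcal IR\mathcal B.$$
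By (R2) and the Arzelà–Ascoli theorem, $\mathcal G$ is compact on $\mathcal C$.

A *variation* is a collection $\kappa=(c,c_0,c_1,\delta x_0,w,\delta\varphi,\delta v,\delta f)$ such that:

- $c>0$, $c_0\in\Lambda_0$, $c_1\in\Lambda_1$, $\delta x_0\in\mathbb R^n$, $w\in L_\infty(I^*)$;
- $\tilde\varphi+\varepsilon\delta\varphi\in\Delta$ and $\tilde v+\varepsilon\delta v\in\Omega_2$ for small $\varepsilon>0$, and $(\tilde A_v\delta v)\,\dot{\tilde x}\circ\eta$ is bounded;
- $\delta f$ is a finite formal sum $\sum\alpha_j(f\langle\tilde x,u_j\rangle-f\langle\tilde x,\tilde u\rangle)$ with $\alpha_j\ge0$, $u_j\in\Omega_1$.

The variations form a convex set. Define
$$F(\kappa)=e\big[\delta f+(\tilde A_v\delta v)\dot{\tilde x}\circ\eta+1_{\{\tau<\tilde t_0\}}\tilde f_{x_2}\delta\varphi\circ\tau+1_{\{\eta<\tilde t_0\}}\tilde A\,\delta\dot\varphi\circ\eta\big]+c_0\mathcal BD,$$
$$\Phi(\kappa,\zeta)=\delta x_0+\mathcal I\big[(\mathrm{Id}-RT)(ew)+R(\mathcal B\zeta+F(\kappa))\big],$$
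$$\delta Q=c_0\iota\tilde Q_{t_0}+c_1\tilde Q_{t_1}+\tilde Q_{x_0}\delta x_0+\tilde Q_{x_1}\big[\Phi(\kappa,\zeta)(\tilde t_1)+c_0D(\tilde t_1)+c_1y_*\big],$$
$$\mathcal L(\kappa,\zeta)=\big(\Phi(\kappa,\zeta)-\zeta,\ \delta Q+(c,0,\dots,0)^T\big)\in\mathcal C\times\mathbb R^{l+1}.$$
The map $\mathcal L$ is linear and $\mathcal L(0,\cdot)$ is Fredholm. Let $\mathcal K$ be the convex image of the set of variations in the finite-dimensional quotient by the range of $\mathcal L(0,\cdot)$. In Steps 2 and 3 we show that $0\notin\operatorname{int}\mathcal K$.

*Step 2: nonlinear approximation.* Suppose that $0\in\operatorname{int}\mathcal K$. Then some simplex $\Sigma$ of variations is mapped bijectively onto a simplex with $0$ in its interior. Only finitely many controls $u_j$ occur in $\Sigma$.

For $t_0=\tilde t_0+s$, let $\bar x_s$ and $y_s$ equal $\tilde\varphi$ and $\dot{\tilde\varphi}$ for $t<t_0$, and equal $\hat x$ and $e\dot{\tilde x}+d_s$ for $t\ge t_0$. In Case S the last function is $Rh_s$. In both cases, on $[t_0,b^*]$,
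$$y_s=\tilde A\,y_s\circ\eta+f\langle\bar x_s,\tilde u\rangle,\qquad\tilde x_0+\int_{t_0}^ty_s=\hat x(t)+\mathcal Id_s(t).\tag{15}$$
Level sets of $\tau$ and $\eta$ are null, so $y_s$ is continuous in $s$ with respect to convergence in measure.

Let $K\subset O$ be a compact neighbourhood of the ranges of $\tilde x$ and $\tilde\varphi$, let $W$ contain the ranges of $\tilde u$ and the $u_j$, and put $m=1+m_{K,W}$. Take $\hat m$ from (R2), and enlarge it to an integrable function on $[a_1,b^*]$ that dominates $1$ and all $|y_s|$. Write
$$\Gamma=\varepsilon^{-1}[A(t,\tilde v+\varepsilon\delta v)-\tilde A].$$
The functions $\hat m\circ\eta$ and $\sup\|\Gamma\|$, the supremum being over $\kappa\in\Sigma$ and small $\varepsilon$, are finite a.e. Hence they are bounded on a set whose complement has arbitrarily small measure. Set every $\delta v$ equal to zero off such a set. By (R3), the vertices of the image simplex move arbitrarily little, so we may keep $0$ in its interior. We now have
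$$\|\Gamma\|\,\hat m\circ\eta\le C.\tag{16}$$

Let $\kappa\in\Sigma$, let $\zeta$ lie in a fixed ball of $\mathcal C$, and put $\varepsilon=\varepsilon_i$, $s=c_0\vartheta_i$ with $i$ large. Constants $C$ do not depend on $i,\kappa,\zeta$. Define
$$t_0=\tilde t_0+s,\quad t_1=\tilde t_1+\varepsilon c_1,\quad x_0=\tilde x_0+\varepsilon\delta x_0,\quad\varphi=\tilde\varphi+\varepsilon\delta\varphi,\quad v=\tilde v+\varepsilon\delta v.$$

Divide $I^*$ into $L$ equal intervals. In each of them mark off consecutive subintervals of relative lengths $\varepsilon\alpha_j$, and let $E_j$ be the union of the $j$-th ones. Put $u=u_j$ on $E_j$ and $u=\tilde u$ elsewhere. Set
$$g^{\rm osc}=\varepsilon^{-1}\sum_j(1_{E_j}-\varepsilon\alpha_j)\,e_{t_0}\big(f\langle\bar x_s,u_j\rangle-f\langle\bar x_s,\tilde u\rangle\big).$$
We can choose $L=L(i)$ so that
$$\|\mathcal IRg^{\rm osc}\|_{\mathcal C}\le\varepsilon\quad\text{for all }\kappa\in\Sigma.\tag{17}$$
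Indeed, fix $i$ and let $L\to\infty$ along any convergent sequence of variations. The factors $1_{E_j}-\varepsilon\alpha_j$ tend to zero weakly* in $L_\infty$. The other factors converge in measure and are dominated by $2m$. Testing with $R^*\xi$ gives $\mathcal IRg^{\rm osc}(t)\to0$ for every $t$, and (R2) makes this convergence uniform in $t$. Compactness of $\Sigma$ yields (17).

Let $x=\varphi$ and $y=\dot\varphi$ for $t<t_0$. For $t\ge t_0$ put
$$x=\hat x+\mathcal Id_s+\varepsilon\zeta,\qquad y=y_s+\varepsilon z,\qquad z=(\mathrm{Id}-RT)(e_{t_0}w)+Rg,$$
where $g$ is to be found and vanishes to the left of $t_0$. Then $z$ also vanishes there, $Tz=g$, and $|x-\bar x_s|\le C\varepsilon$. By (15), the relation
$$y=A(t,v)\,y\circ\eta+f\langle x,u\rangle\quad\text{on }[t_0,b^*]\tag{18}$$
is equivalent to
$$g=e_{t_0}\Big[\frac{f\langle x,u\rangle-f\langle\bar x_s,\tilde u\rangle}{\varepsilon}+\Gamma\,y_s\circ\eta+1_{\{\eta<t_0\}}(\tilde A+\varepsilon\Gamma)\,\delta\dot\varphi\circ\eta+\varepsilon\Gamma\,z\circ\eta\Big].\tag{19}$$

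By (16), the right side is an affine contraction in $g$, with constant $O(\varepsilon)$, for the norm $\|g/m\|_\infty$. So (19) has a solution with $|g|\le Cm/\varepsilon$, and $|\varepsilon z|\le C\hat m$. Each term of the corresponding geometric series depends continuously in measure on $(\kappa,\zeta)$, by (R3). Thus, for fixed $i$,
$$\Phi_i(\kappa,\zeta)=\delta x_0+\mathcal Iz$$
is a continuous map into $\mathcal C$ with relatively compact range.

Now let $i\to\infty$, with $\kappa$ convergent and $\zeta$ merely bounded. The last term of (19) is bounded by (16), so $|g|\le Cm(1+\varepsilon^{-1}1_{\cup E_j})$. Hence $\varepsilon g\to0$ in measure. By (R3), $\varepsilon z\to0$ in $L_1$, and therefore the last term of (19) tends to zero in measure.

Split the first term of (19) as
$$\varepsilon^{-1}\big(f\langle x,\tilde u\rangle-f\langle\bar x_s,\tilde u\rangle\big)+\varepsilon^{-1}\sum_j1_{E_j}\big(f\langle x,u_j\rangle-f\langle x,\tilde u\rangle\big).$$
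Replacing $x$ by $\bar x_s$ in the sum causes an error of at most $Cm1_{\cup E_j}$. In the first quotient we use differentiability of $f$ and (13), noting that for a.e. $t$ the function $\bar x_s$ eventually agrees with $\tilde x$ at $t$ and $\tau(t)$. Consequently
$$g-g^{\rm osc}-\mathcal B\zeta-F(\kappa)$$
is dominated by $Cm$ and tends to zero in measure. By (R3) and (17), $\Phi_i\to\Phi$ uniformly for $\kappa\in\Sigma$ and bounded $\zeta$.

*Step 3: a better process.* By (15),
$$x_1:=x_0+\int_{t_0}^{t_1}y=\tilde x(t_1)+\mathcal Id_s(t_1)+\varepsilon\Phi_i(\kappa,\zeta)(t_1).$$
Define $\mathcal L_i$ as $\mathcal L$, with $\Phi$ replaced by $\Phi_i$ and $\delta Q$ by
$$\varepsilon^{-1}[Q(t_0,t_1,x_0,x_1)-Q(\tilde t_0,\tilde t_1,\tilde x_0,\tilde x(\tilde t_1))].$$
The functions $\Phi(\kappa,\zeta)$ are equicontinuous. So Step 2 and (13) show that $\mathcal L-\mathcal L_i$ is continuous, has relatively compact range and tends uniformly to zero.

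By the choice of $\Sigma$ and the Fredholm property, $\mathcal L$ has a continuous affine right inverse $\mathcal S$, with values in $\Sigma\times\mathcal C$, on a closed ball about $0$. For large $i$, the map $(\mathcal L-\mathcal L_i)\circ\mathcal S$ takes this ball into itself. Schauder's theorem gives a fixed point, and at its image under $\mathcal S$ we have $\mathcal L_i=0$.

The equality $\Phi_i=\zeta$ means that $x(t)=x_0+\int_{t_0}^ty$, so by (18) we have a process. It is admissible, and its cost is lower than that of $\tilde x$ by $\varepsilon c>0$. For large $i$ it lies in the neighbourhood of Definition 2, which is a contradiction. Its velocity is at most $C\hat m$ in modulus, which justifies the last sentence of the lemma.

*Step 4: the multiplier.* Since $0\notin\operatorname{int}\mathcal K$, there are a row measure $\lambda$ on $I^*$ and a row $\pi$, not both zero, with
$$\int d\lambda\,(\Phi-\zeta)+\pi\,\delta Q+c\pi_0\le0\quad\text{for all }\kappa,\zeta.\tag{20}$$
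Put $\chi(t)=\lambda([t,b^*])+\pi\tilde Q_{x_1}1_{\{t\le\tilde t_1\}}$ and $\psi=R^*\chi$. For every integrable $z$,
$$\int d\lambda\,\mathcal Iz+\pi\tilde Q_{x_1}\mathcal Iz(\tilde t_1)=\int\chi z.$$

All components of $(\kappa,\zeta)$ except possibly $c_0$ can be scaled independently, so (20) holds for each component separately. The component $c$ gives $\pi_0\le0$. The components $\zeta$ and $w$ give
$$\int d\lambda\,\zeta=\int\psi\mathcal B\zeta,\qquad\int\chi\,ew=\int\psi\,T(ew).\tag{21}$$
In particular, $\lambda$ is absolutely continuous and vanishes to the left of $\tilde t_0$.

In Case S we have $|R\mathcal B\zeta(t)|\le\hat Rm(t)\max_{[a^*,t]}|\zeta|$ for a suitable $m\in\mathcal X$. Hence $\|\mathcal G^k\|\le\|\hat Rm\|_{L_1}^k/k!$, and the first identity (21) yields
$$\int d\lambda\,\zeta=\pi\tilde Q_{x_1}\sum_{k\ge1}(\mathcal G^k\zeta)(\tilde t_1).$$
It follows that $\pi\ne0$ and that $\lambda,\chi,\psi$ vanish to the right of $\tilde t_1$.

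In both cases (21) is now the system (3), and $\chi(\tilde t_1)=\pi\tilde Q_{x_1}$. If $\pi$ and $\chi$ were both zero, so would be $\lambda$. The components $\delta x_0$, $\delta\varphi$, $\delta f$ give the rest of (7), and (4), (5). To obtain (6), take $\delta v=1_E(v-\tilde v)$, with $v$ in a countable dense subset of $V$ and $E$ any measurable set on which the required product is bounded. Finally, $c_0$ and $c_1$ give (14), because
$$\int\psi\mathcal BD+\pi\tilde Q_{x_1}D(\tilde t_1)=\int d\lambda\,D+\pi\tilde Q_{x_1}D(\tilde t_1)=\int\chi\,d\nu.\qquad\square$$

**Proof of Theorem 1.** Obtain $I^*$ by enlarging $I$ slightly on the chosen outer sides, so that no iterate in (c) lies in $[\tilde t_1,b^*]$. Put $B(t)=\tilde A(\sigma(t))\dot\sigma(t)$ if $\sigma(t)\le b^*$, and $B(t)=0$ otherwise. Let $B_0=\mathrm{Id}$ and $B_k=(B\circ\sigma^{k-1})\cdots(B\circ\sigma)B$. We first show that, off a countable set,
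$$\|B_k(t)\|\le C\theta^k\quad\text{for some }\theta<1.\tag{22}$$

At a contact point, (8) gives $\rho(B(p^\pm))<1$. So on each relevant punctured half-neighbourhood of $p$ some operator norm of $B$ is bounded by a constant less than 1. Any other point has a neighbourhood that each $\sigma$-orbit visits at most once. By compactness, if the enlargement is small, finitely many points cut $I^*$ into open intervals of these two kinds.

All but countably many orbits avoid the cut points. An orbit is monotone, so its visits to each interval are consecutive. Hence $B_k$ is zero or a product of a bounded number of blocks, each being a single bounded factor or a product of contractions in one norm. This proves (22).

A change of variable gives $\int\hat R|g|=\sum_k\int\|B_k\|\,|g|$. Thus $R=T^{-1}$ on $\mathcal X=L_1(I^*)$, and
$$R^*\xi=\sum_{k\ge0}(\xi\circ\sigma^k)B_k.\tag{23}$$
For the element $\tilde\mu$, the problem (1), (2) is therefore equivalent to
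$$x=\tilde x_0+\mathcal IR\,e\big[f\langle x,\tilde u\rangle+1_{\{\eta<\tilde t_0\}}\tilde A\,\dot{\tilde\varphi}\circ\eta\big],\qquad t\ge\tilde t_0.$$
This is a Volterra equation with an integrable bound and an integrable Lipschitz coefficient. The contraction principle continues $\tilde x$ uniquely a little beyond $\tilde t_1$ when needed; decrease $b^*$ accordingly. We also obtain $e\dot{\tilde x}=Rh_0$.

Put $p_0(s)=\tilde t_0+s$, $p_1(s)=\sigma(\tilde t_0+s)$, $p_2(s)=\gamma(\tilde t_0+s)$ and $p_j=p_j(0)$. Discard the indices with $p_j>\tilde t_1$. For small $s$,
$$\int\xi d_s=-\sum_j\int_{p_j}^{p_j(s)}(R^*\xi)H_j.$$
By (d), (22) and (23), as $s\to0$ from the chosen side, $d_s/s$ converges weakly* to
$$\nu^\pm=-\sum_j\dot p_j(0^\pm)\sum_{k\ge0}B_k(p_j^\pm)H_j(p_j^\pm)\,\delta_{\sigma^k(p_j)},$$
where $\delta_p$ is the unit mass at $p$.

By (c), for every $N$ there is a neighbourhood of $\tilde t_1$ on which the first $N$ terms of the series for $d_s$ vanish when $s$ is small. The integral of $|d_s/s|$ over this neighbourhood is at most $C\theta^N$. So both parts of (13) hold with $\vartheta_i=\varepsilon_i=1/i$ and with $\Lambda_0,\Lambda_1$ the chosen half-lines.

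Apply the lemma. By (23), $\psi$ is bounded and has one-sided limits, and
$$\psi(\tilde t_0^\pm)=\chi(\tilde t_0)+\psi(\sigma_0^\pm)\tilde A(\sigma_0^\pm)\dot\sigma(\tilde t_0^\pm).$$
Since $\chi$ is continuous except at $\tilde t_1$,
$$\int\chi\,d\nu^\pm=-\sum_j\dot p_j(0^\pm)\psi(p_j^\pm)H_j(p_j^\pm)=-\Theta^\pm.$$
Hence (14) is (9). Under the additional hypotheses at $\tilde t_0$ we have $\nu^+=\nu^-$ and may take $\Lambda_0=\mathbb R$. Under those at $\tilde t_1$ we may take $\Lambda_1=\mathbb R$. This gives the equalities. $\square$

**Proof of Theorem 2.** (i) Take $J=[0,2]$, $O=\mathbb R$, $M=\{0\}$, $l=0$, and
$$\dot x(t)=A\dot x(\beta t)+1-A,\qquad q^0=-t_0+\omega\big(x(t_1)-x_0-t_1+t_0\big).$$
Here $\omega$ is even, $C^1$, nondecreasing on $[0,\infty)$, and equals $|z|(\ln(1/|z|))^{-1/2}$ near $0$. In particular, $\omega(0)=\omega'(0)=0$.

The process $\tilde x(t)=t$ on $[0,1]$ has cost $0$, and all processes with $t_0=0$ have nonnegative cost. If $t_0=s>0$, then $\dot x=1-A^{k+1}$ on $[s\beta^{-k},s\beta^{-k-1})$, where $A^{k+1}\ge\beta^{k+1}\ge\beta s/t$. So the argument of $\omega$ has modulus at least $\beta s\ln(t_1/s)$. For small $s$ and $t_1$ near 1 the cost is at least
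$$-s+\beta s\ln(t_1/s)\,(\ln(1/s))^{-1/2}>0.$$
Thus $\tilde x$ is locally optimal. Hypotheses (a), (c), (d) hold with the side $+$ at $0$ and $-$ at $1$.

Conditions (3), (7) give $\chi=0$. Working backwards from $t=1$, they also give $\psi=0$. Hence $\Theta^+=0$, whereas $\pi\tilde Q_{t_0}=-\pi_0>0$.

(ii) Take $I^*=I$ and $\mathcal X=L_\infty$. Since $\rho=\rho(A)<1$, the function $\hat R1$ is bounded, and iteration of (1) gives $\dot{\tilde x}=Rh_0$. In particular, $\dot{\tilde x}(0^+)=(\mathrm{Id}-A)^{-1}\tilde f(0,\tilde x_0,\tilde x_0)$.

For small $s>0$, the function $d_s$ is bounded on $[0,s)$, equals $Z+o(1)$ uniformly on $[s,s/\beta)$, and satisfies $d_s(t)=Ad_s(\beta t)$ for $t\ge s/\beta$. Put $\vartheta_i=\theta\beta^i$ and $\varepsilon_i=\|A^i\|$ along a subsequence with $A^i/\varepsilon_i\to P$. Then $\iota=0$, because $\varepsilon_i\ge\rho^i$ and $\rho>\beta$.

On $I\cap[\theta\beta^{-k},\theta\beta^{-k-1})$, $k\ge-i$, we have
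$$\varepsilon_i^{-1}d_{\vartheta_i}=\varepsilon_i^{-1}A^{i+k}(Z+o(1))\to A^kPZ .$$
The indices $k$ that occur are bounded above. By the Jordan form, $\|A^j\|$ lies between two constant multiples of $(1+j)^d\rho^j$ for some $d\ge0$. So the left side is at most $C\rho^k$ in modulus. This bound is integrable, since $\sum_{k\le0}(\rho/\beta)^k<\infty$.

The interval $[0,\vartheta_i)$ contributes $O(\vartheta_i/\varepsilon_i)\to0$. Hence $\varepsilon_i^{-1}d_{\vartheta_i}$ converges in $L_1$, and (13) holds with $\Lambda_0=\{1\}$, $\Lambda_1=\{0\}$. The first inequality (14) is (10). $\square$

**Proof of Theorem 3.** We construct a resolving map on $\mathcal X=L_1(I)$. The space $\{y\in L_1:Ty\in L_1\}$ is complete in the graph norm. By the open mapping theorem, (11) always has a solution with
$$\|y\|_{L_1}\le C\|g\|_{L_1}.\tag{24}$$
Choose such a solution for each coordinate vector multiplied by the indicator of a dyadic subinterval of $I$ of level $j$. This defines linear right inverses $R_j$ of $T$ on the step functions of level $j$, with uniformly bounded norms.

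Komlós' theorem [12] states that a bounded sequence in $L_1$ has a subsequence all of whose subsequences have Cesàro means converging a.e. to one and the same function. By a diagonal choice, the Cesàro means of a subsequence of $R_jg$ converge a.e. for every dyadic step function $g$; the finitely many undefined terms are irrelevant. The limit $Rg$ is linear in $g$ and satisfies $TRg=g$. By Fatou's lemma $R$ is bounded, so it extends to $L_1$ with properties (R1) and (R3).

To check (R2), fix $0\le m\in L_1$. Consider the functions $\sum_{k,j}|R(1_{E_k}m\,\mathbf e_j)|$, where $\{E_k\}$ is a finite measurable partition of $I$ and the $\mathbf e_j$ are the coordinate vectors. They increase under refinement and have bounded integrals, so they have an integrable essential supremum $\hat m$. It dominates $|Rg|$ when $g/m$ is simple and $|g|\le m$, hence by continuity whenever $|g|\le m$. Case F of the lemma now applies, and $\psi=R^*\chi$ is bounded because $R$ is bounded on $L_1$.

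For the converse, let (11) be unsolvable for $g$, and extend $g$ by zero to $J$. Take $O=\mathbb R^{n+1}$, $M=\{0\}$, $l=0$, and
$$\dot x=\tilde A\,\dot x\circ\eta+\xi^2g,\qquad\dot\xi=0,\qquad q^0=\xi(t_0).$$
Every process on $I$ has $\xi\equiv0$, since otherwise $\dot x/\xi^2$ would solve (11). So the zero process is optimal for fixed moments. Along it $\tilde f_{x_1}=\tilde f_{x_2}=0$, and $\tilde Q_{x_1}=0$. Thus (3) and (7) force $\chi=0$ and then $\pi=0$.

For the last assertion, put $y_k(t)=\beta^ky(\beta^kt)$ for $t\in(\beta,1]$, $k\ge0$, and define $g_k$ likewise. Then $\|y\|_{L_1}=\sum\|y_k\|_{L_1}$, and (11) becomes $y_k-By_{k+1}=g_k$ with $B=\tilde A/\beta$. If $B$ has no eigenvalue on the unit circle, let $P_<$ and $P_>$ be its spectral projections for the inside and the outside. Then
$$y_k=\sum_{j\ge k}B^{j-k}P_<g_j-\sum_{0\le j<k}B^{j-k}P_>g_j$$
is an integrable solution.

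Otherwise, let $\ell$ be a complex left eigenvector for an eigenvalue of modulus 1. Take $g_N$ equal to a fixed vector with $\ell g_N\ne0$, and $g_k=0$ for $k\ne N$. Any integrable solution has $\ell y_k=0$ for $k>N$ and $|\ell y_k|=|\ell g_N|$ for $k\le N$. As $N\to\infty$ this rules out (24), and hence solvability for all $g$. $\square$

**Proof of Theorem 4.** Take $\mathcal X=\{g:\hat R|g|\in L_1(I^*)\}$. Iterate the identity $T(e\dot{\tilde x})=h_0$. Since $\hat R1$ is finite a.e., either of the two alternative hypotheses makes the remainder tend to zero a.e. So $e\dot{\tilde x}=Rh_0$.

Put $\vartheta_i=s_i$ and $\varepsilon_i=|s_i|+\|d_{s_i}\|_{L_1}$. By (R3), $\varepsilon_i\to0$. Pass to a subsequence along which $s_i/\varepsilon_i\to\iota$ and $\varepsilon_i^{-1}d_{s_i}dt\to\nu$ weakly*. With $\Lambda_0=\{1\}$ and $\Lambda_1=\{0\}$, the second part of (13) follows from the first, because $b^*=\tilde t_1$. The function $\chi$ is continuous on $I^*$, so (14) gives the assertion. $\square$
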